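# How Many Neurons Does It Take to Destroy a Subspace Match? Sharp Thresholds for Two and Three Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum match of Wang et al. compares two layers by finding the largest sets of neurons that linearly express each other up to a tolerance $\epsilon$. Layers with the same span match completely. We ask how much of this match survives when a few neurons are deleted. For two layers whose Gram matrices have condition number at most $\kappa$, the loss is bounded by a constant times the number of deleted neurons if and only if $\epsilon^2>\kappa/(1+\kappa)$. Below this threshold, one deletion can take the similarity from 1 to 0 at any width. Above it, the linear regression score gives a sharp lower bound on the similarity. Matches shared by more networks behave differently. For three networks, a tolerance with bounded loss exists if and only if $\kappa<7+4\sqrt3$. For $m$ networks, the critical condition number is $1+2^{-\Theta(m)}$.

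## 1 Introduction

Whether independently trained networks learn the same representation is a basic question about deep learning [Li et al., 2016], and the answer depends on how similarity is measured. Wang et al. [2018] proposed the neuron activation subspace match and found that the maximum match is nearly empty in most convolutional layers. Kornblith et al. [2019], using kernel alignment, found reliable correspondences between such layers. To interpret these findings, we need to know what an empty maximum match implies.

The maximum match is computed by a cascade. A neuron that the other layer cannot express is discarded. It then stops helping to express the neurons of that layer, some of which may be discarded in turn. This suggests a simple test. Take layers that span exactly the same subspace, so that their similarity is 1, and delete a few neurons. Does the cascade stop quickly, or can it consume both layers? Can a generous tolerance prevent this? What happens if we look for a match shared by more than two networks?

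The closest earlier work is by Johnson [2019], who gave two small networks with equal outputs and no exact match in the hidden layer. There the hidden spans are different, and neither the tolerance nor the cascade plays a role. Kornblith et al. [2019] related linear regression, canonical correlation analysis (CCA) and kernel alignment to one another, but not to the maximum match. For measures of that kind, Ding et al. [2021] tested sensitivity to removing principal components, and Kang et al. [2025] and Bertram et al. [2026] studied the effect of subsampling neurons. We know of no earlier bound on the sensitivity of the maximum match.

We answer these questions in the worst case, in terms of the condition number $\kappa$ of the layers. The main results are the following.

1. For two networks, the cascade is short exactly when $\epsilon^2>\kappa/(1+\kappa)$. The proof rests on a sharp inequality for two interleaved systems of vectors, which also bounds the maximum match in terms of the regression score.
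2. For three networks, some tolerance keeps the cascade short exactly when $\kappa<7+4\sqrt3$. At this value, for every $\epsilon<1$, deleting $O(\log^2 n)$ neurons can empty the match of layers of width $n$.
3. For $m$ networks, the critical condition number is exponentially close to 1. Even for orthonormal layers, the tolerance must be exponentially close to 1.

Section 2 sets up the model. Section 3 treats two networks, Section 4 treats three or more, and Section 5 discusses what remains open. The bounds are proved in Appendices A and B, and the extremal instances are built in Appendix C.

## 2 Preliminaries

Let $\mathcal X_1,\dots,\mathcal X_m$ be layers of $m$ networks evaluated on the same $d$ inputs. When $m=2$ we write $\mathcal X,\mathcal Y$. A neuron $v$ is represented by its activation vector $z_v\in\mathbb R^d\setminus\{0\}$ [Raghu et al., 2017]. For a set $X$ of neurons, $P_X$ is the orthogonal projection onto $\mathrm{span}(z_X)=\mathrm{span}\{z_v:v\in X\}$, with $P_\emptyset=0$.

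**Definition 1 (Match).** Let $\epsilon\in[0,1)$ and $X_i\subseteq\mathcal X_i$. The tuple $(X_1,\dots,X_m)$ is an *$\epsilon$-match* if $\mathrm{dist}(z_v,\mathrm{span}(z_{X_j}))\le\epsilon|z_v|$ whenever $v\in X_i$ and $j\ne i$. Equivalently,
$$|P_{X_j}z_v|^2\ge(1-\epsilon^2)|z_v|^2. \tag{1}$$

For $m=2$ this is the $\epsilon$-approximate match of Wang et al. [2018]. Their experiments train five networks and compare them in pairs. The case $m>2$ asks for one selection of neurons that works for every pair.

Their method of finding the maximum match, which we call *peeling*, works for all $m$. Let $X_i$ be the set of surviving neurons of layer $i$. While (1) fails for some survivor $v$ and some other layer $j$, discard $v$. We then say that layer $j$ *rejects* $v$. By induction, no member of a match is ever discarded, and the final survivors form a match. So peeling in any order yields the *maximum match*. The *maximum matching similarity* $s(\epsilon)$ is the fraction of all neurons that belong to it.

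**Definition 2 (Conditioning).** A layer is *$\kappa$-conditioned* if its activation vectors can be individually rescaled so that all eigenvalues of their Gram matrix lie in $[1,\kappa]$.

Rescaling does not affect matches, and we assume that it has been done. Then, for every neuron $v$, every subset $X$ of a layer and every vector $w$,
$$1\le|z_v|^2\le\kappa,\qquad \sum_{u\in X}\langle z_u,w\rangle^2\le\kappa|P_Xw|^2. \tag{2}$$
The case $\kappa=1$ is that of orthonormal, or whitened, layers.

**Definition 3 (Safe Tolerance).** An *$(m,\kappa)$-instance* of width $n$ consists of $m$ layers that are $\kappa$-conditioned and have the same $n$-dimensional span. A tolerance $\epsilon\in[0,1)$ is *safe for $(m,\kappa)$* if there is a constant $C$ such that, in every $(m,\kappa)$-instance of every width, after any $k$ neurons are deleted, peeling discards at most $Ck$ others.

We say that a deletion *collapses* an instance if the maximum match of the remaining neurons is empty.

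## 3 A Theory of Collapse for Two Networks

For a neuron $v$ of either layer, let $\hat z_v$ be the projection of $z_v$ onto the span of the whole opposite layer. During peeling, $v$ is compared only with the surviving part of that layer. The next lemma bounds the total loss that this causes, whatever the order of removal. The two layers may have different spans and widths.

**Lemma 4 (Peeling Lemma).** *Let $\mathcal X,\mathcal Y$ be $\kappa$-conditioned, and let $D\subseteq\mathcal X\cup\mathcal Y$ be linearly ordered. For $v\in D$, remove from the opposite layer the members of $D$ that precede $v$, and let $p_v$ be the projection of $z_v$ onto the span of the rest of that layer. Then*
$$\sum_{v\in D}|p_v|^2\ \ge\ \frac1{1+\kappa}\sum_{v\in D}|\hat z_v|^2 .$$

For $\kappa=1$, squared projections are degrees in the bipartite graph with edge weights $\langle z_x,z_y\rangle^2$. The lemma is then the familiar double counting that finds a subgraph of large minimum degree. For $\kappa>1$ there is no such graph, because projections are not additive over neurons.

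### 3.1 The Threshold

**Theorem 5 (Threshold Theorem).** *A tolerance $\epsilon$ is safe for $(2,\kappa)$ if and only if $\epsilon^2>\kappa/(1+\kappa)$. More precisely, put $\gamma=(1+\kappa)\epsilon^2-\kappa$.*

1. *If $\gamma>0$, then after $k$ deletions peeling discards at most $\kappa^2k/\gamma$ neurons.*
2. *If $\gamma<0$, then for every width there is an instance that is collapsed by deleting one neuron.*
3. *If $\gamma=0$, then for infinitely many widths $n$ there is an instance that is collapsed by deleting at most $\sqrt{2n}$ neurons.*

In particular, no tolerance $\epsilon\le1/\sqrt2$ is safe, even for whitened layers.

**Remark 1.** The extremal instances have entries of both signs, as pre-activations and centered activations do. Collapse also occurs for uncentered ReLU outputs. Appendix C.1 gives nonnegative instances that one deletion collapses whenever $\epsilon<(\kappa-1)/(\kappa+1)$. For example, $\kappa=5$ suffices for all $\epsilon<2/3$.

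**Remark 2.** Wang et al. [2018] use *$\theta$-strong linear independence*: disjoint subsets of a layer span subspaces at angle at least $\theta$. By Wielandt's inequality [Horn and Johnson, 2013], a $\kappa$-conditioned layer has this property with $\cos\theta=(\kappa-1)/(\kappa+1)$. In this parameter the threshold is $\epsilon=\cos(\theta/2)$.

There is also a converse up to constants. Tselishchev [2025, Theorem 2.2, proved there with $K=2$] implies that a basis is $4C^2$-conditioned if all its diagonal multipliers with complex entries of modulus at most 1 have norm at most $C$. Under $\theta$-strong linear independence, coordinate projections have norm at most $1/\sin\theta$, so we may take $C=4/\sin\theta$. Under that hypothesis alone, the critical value of $1-\epsilon^2$ therefore lies between $\sin^2\theta/65$ and $\sin^2(\theta/2)$.

### 3.2 Maximum Match and Linear Regression

The same threshold decides whether a small maximum match certifies that two layers differ as subspaces. Define the symmetric regression score
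$$R^2=\frac1{|\mathcal X|+|\mathcal Y|}\sum_{v\in\mathcal X\cup\mathcal Y}\frac{|\hat z_v|^2}{|z_v|^2}.$$
For whitened layers of equal width, this is the mean squared canonical correlation.

**Theorem 6.** *Let $\mathcal X,\mathcal Y$ be any $\kappa$-conditioned layers, and let $\gamma=(1+\kappa)\epsilon^2-\kappa>0$. Then $s(\epsilon)\ge1-\kappa(1-R^2)/\gamma$. If all the rescaled activation vectors have the same length, then*
$$s(\epsilon)\ \ge\ 1-\frac{1-R^2}{\gamma},$$
*and the constant $1/\gamma$ is optimal for every such $\kappa$ and $\epsilon$.*

No bound of this kind holds below the threshold. After the deletion in Theorem 5(2), all but two neurons still lie exactly in the opposite span. Thus $R^2=1-O(1/n)$ while $s(\epsilon)=0$.

## 4 Matches among Several Networks

For two networks, a large enough tolerance compensates for any condition number. This fails for three.

**Theorem 7 (Three Networks).** *Some tolerance is safe for $(3,\kappa)$ if and only if $\kappa<7+4\sqrt3$. Moreover, for every even $n$ there is a $(3,7+4\sqrt3)$-instance of width $n$ that, for every $\epsilon<1$, is collapsed by deleting $O\big(\log^2n/(1-\epsilon^2)\big)$ neurons.*

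The constant has a geometric meaning. A positive definite matrix with condition number $7+4\sqrt3$ can turn a vector by exactly $60^\circ$, and by no more. Below this value, a product of three such matrices cannot reverse a vector, so its spectrum avoids the negative axis. We show that this gap in the spectrum rules out long cascades. At the critical value, the product can be similar to a signed cyclic shift, which carries a cascade through the whole layer.

**Remark 3.** Pairwise comparisons do not detect this collapse. Fix $\epsilon>\cos15^\circ$ in the instance of Theorem 7. By Theorem 5, all three pairwise similarities are $1-O(\log^2n/n)$ after the deletion, although the three layers have no nonempty match in common.

Let $\kappa_m$ be the supremum of those $\kappa$ for which some tolerance is safe for $(m,\kappa)$. We have $\kappa_2=\infty$ and $\kappa_3=7+4\sqrt3$. The last theorem shows that $\kappa_m=1+2^{-\Theta(m)}$. It also shows that for whitened layers the critical value of $1-\epsilon^2$ is $2^{-\Theta(m)}$.

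**Theorem 8 (Many Networks).**

1. *Let $m\ge2$, $\kappa\le1+2^{-m-2}$ and $1-\epsilon^2\le4^{-m-2}$. In every $(m,\kappa)$-instance, after $k$ deletions peeling discards at most $(4m+2)k$ neurons.*
2. *Let $j\ge1$ be an integer, $m\ge24j+10$ and $n\ge3$. There is an $(m,1+2^{2-j})$-instance of width $n$ that two deletions collapse for every $\epsilon<1$. There is also an $(m,1)$-instance of width $n$ that two deletions collapse whenever $\epsilon^2\le1-4^{-j}$.*

## 5 Conclusion

We determined when the maximum match of two networks withstands the loss of a few neurons, and when any tolerance achieves this for three. Above the two-network threshold, an empty maximum match certifies a regression error that does not vanish with the width. Below it, an empty maximum match is consistent with spans that differ in one dimension.

These are worst-case results. They do not show that cascades caused the low similarities measured by Wang et al. [2018]. That could be tested by comparing the number of neurons rejected by the whole opposite layer with the number eventually discarded. Two mathematical questions also remain. What is the exact two-network threshold for nonnegative activations? What is $\kappa_m$ for $m\ge4$?

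## A Omitted Proofs in Section 3

We reduce the Peeling Lemma to a scalar inequality.

**Claim 9.** *For $a,b\in[1,\kappa]$ and $\mu,\nu\in\mathbb R$,*
$$\frac{1+\kappa-b}{\kappa}\,\mu^2+\frac{1+\kappa-a}{\kappa}\,\nu^2\ \le\ \frac{1+\kappa}{a+b}(\mu-\nu)^2+2\mu\nu .$$

*Proof.* Put $h=a+b-1-\kappa$. The claim rearranges to
$$\frac{h}{a+b}(\mu-\nu)^2\le\frac{b-1}{\kappa}\mu^2+\frac{a-1}{\kappa}\nu^2,$$
which is clear if $h\le0$. Let $h>0$. The identity $a(b-1)-\kappa h=(\kappa-a)(\kappa+1-b)$ gives $(b-1)/\kappa\ge h/a$. Symmetrically, $(a-1)/\kappa\ge h/b$. Finally, $\mu^2/a+\nu^2/b\ge(\mu-\nu)^2/(a+b)$ by Cauchy–Schwarz. ∎

**Proof of Lemma 4.** Put $r_v=\hat z_v-p_v$. This vector lies in the span of the opposite layer. It is orthogonal to $p_v$ and to every opposite neuron that does not precede $v$. With $\mathsf r=\sum_D|r_v|^2$ and $\mathsf p=\sum_D|p_v|^2$, we must show that $\mathsf r\le\kappa\mathsf p$.

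Let $X=D\cap\mathcal X$ and $Y=D\cap\mathcal Y$. If either is empty, then $\mathsf r=0$. Otherwise define three $X\times Y$ matrices by
$$G_{xy}=\langle z_x,z_y\rangle,\qquad M_{xy}=\langle r_x,z_y\rangle,\qquad N_{xy}=\langle z_x,r_y\rangle .$$
The entry $M_{xy}$ vanishes unless $y$ precedes $x$, and $N_{xy}$ vanishes unless $x$ precedes $y$. Hence $\mathrm{tr}(M^\top N)=0$.

Write the Gram matrices of $X$ and $Y$ as $U\,\mathrm{diag}(a_i)\,U^\top$ and $V\,\mathrm{diag}(b_j)\,V^\top$, with $U,V$ orthogonal and $a_i,b_j\in[1,\kappa]$. Let $g_{ij},\mu_{ij},\nu_{ij}$ be the entries of $U^\top GV$, $U^\top MV$, $U^\top NV$. Then
$$\sum_{i,j}\mu_{ij}\nu_{ij}=0. \tag{3}$$

First we bound $\mathsf r$. Let $B$ be the Gram matrix of all of $\mathcal Y$. Since $(B-I)(\kappa I-B)\succeq0$, we have the Kantorovich bound $\kappa B^{-1}\preceq(1+\kappa)I-B$. For $x\in X$, the vector $\beta=(\langle r_x,z_y\rangle)_{y\in\mathcal Y}$ satisfies $|r_x|^2=\beta^\top B^{-1}\beta$. It is row $x$ of $M$, extended by zeros. Summing over $x$, and treating $Y$ in the same way, gives
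$$\mathsf r\le\sum_{i,j}\Big(\frac{1+\kappa-b_j}{\kappa}\mu_{ij}^2+\frac{1+\kappa-a_i}{\kappa}\nu_{ij}^2\Big)\le(1+\kappa)\sum_{i,j}\frac{(\mu_{ij}-\nu_{ij})^2}{a_i+b_j}. \tag{4}$$
The second step uses Claim 9 and (3).

Next put $\tau=\kappa/(1+\kappa)$ and $w_v=r_v-\tau\hat z_v=(r_v-\kappa p_v)/(1+\kappa)$. Then $\langle w_x,z_y\rangle=(M-\tau G)_{xy}$ and $\langle z_x,w_y\rangle=(N-\tau G)_{xy}$. Therefore
$$
\begin{aligned}
\frac{\mathsf r+\kappa^2\mathsf p}{(1+\kappa)^2}=\sum_{v\in D}|w_v|^2
&\ge\sum_{x\in X}|P_Yw_x|^2+\sum_{y\in Y}|P_Xw_y|^2\\
&=\sum_{i,j}\Big(\frac{(\mu_{ij}-\tau g_{ij})^2}{b_j}+\frac{(\nu_{ij}-\tau g_{ij})^2}{a_i}\Big)
\ge\sum_{i,j}\frac{(\mu_{ij}-\nu_{ij})^2}{a_i+b_j},
\end{aligned}
$$
where the last step is Cauchy–Schwarz. Together with (4), this gives $(1+\kappa)\mathsf r\le\mathsf r+\kappa^2\mathsf p$, that is, $\mathsf r\le\kappa\mathsf p$. ∎

**Proof of Theorem 5(1).** Let $\Delta$ be the set of deleted neurons and $D$ the set of discarded ones. Apply Lemma 4 to $\Delta\cup D$, listing $\Delta$ first and then $D$ in the order of peeling. The spans agree, so $\hat z_v=z_v$. We have $|p_v|\le|z_v|$ on $\Delta$ and $|p_v|^2<(1-\epsilon^2)|z_v|^2$ on $D$. Since $(1+\kappa)(1-\epsilon^2)=1-\gamma$,
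$$\sum_{\Delta\cup D}|z_v|^2\le(1+\kappa)\sum_\Delta|z_v|^2+(1-\gamma)\sum_D|z_v|^2 .$$
By (2), $\gamma|D|\le\gamma\sum_D|z_v|^2\le\kappa\sum_\Delta|z_v|^2\le\kappa^2k$. ∎

**Proof of the bounds in Theorem 6.** Let $D$ be the set of discarded neurons, in the order of peeling. Lemma 4 gives $\sum_D|\hat z_v|^2\le(1-\gamma)\sum_D|z_v|^2$. Hence
$$\gamma\sum_{v\in D}|z_v|^2\le\sum_{v\in D}\big(|z_v|^2-|\hat z_v|^2\big)\le\max_v|z_v|^2\cdot(|\mathcal X|+|\mathcal Y|)(1-R^2).$$
Both bounds follow on dividing by $\gamma(|\mathcal X|+|\mathcal Y|)\min_v|z_v|^2$. ∎

The remaining parts of Theorems 5 and 6 are proved in Appendix C.1.

## B Omitted Proofs in Section 4

We identify the common span with $\mathbb R^n$. Let $S_i$ be the $n\times n$ matrix whose columns are the activation vectors of layer $i$. Then $A_i=S_iS_i^\top$ has eigenvalues in $[1,\kappa]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

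### B.1 Three Networks below the Critical Value

Read layer indices modulo 3. Let $K$ be the $3n\times3n$ matrix with
$$K_{uv}=\langle z_u,z_v\rangle\quad\text{if } v\in\mathcal X_i \text{ and } u\in\mathcal X_{i+1}\text{ for some } i,$$
and with all other entries zero. Its nonzero blocks are $S_{i+1}^\top S_i$, so $\|K\|\le\kappa$.

The next claim combines the turning angle of a positive matrix [Gustafson, 1968] with the perturbation determinant method for counting eigenvalues [Demuth et al., 2014].

**Claim 10.** *If $\kappa<7+4\sqrt3$, there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. For every matrix $E$, the algebraic multiplicity of $0$ as an eigenvalue of $K-E$ is at most $C_\kappa\|E\|_1$.*

*Proof.* From $(A_i-I)(\kappa I-A_i)\succeq0$ we get, for real $w$,
$$(1+\kappa)\langle w,A_iw\rangle\ge|A_iw|^2+\kappa|w|^2\ge2\sqrt\kappa\,|w||A_iw| .$$
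So $A_i$ turns every vector by at most $\alpha=\arccos\big(2\sqrt\kappa/(1+\kappa)\big)$. The hypothesis on $\kappa$ says exactly that $\alpha<\pi/3$.

The product $W_i=A_iA_{i+2}A_{i+1}$ turns every vector by at most $3\alpha<\pi$, and $|W_iw|\ge|w|$. Projecting onto the bisector of $w$ and $W_iw$ shows that $|W_iw+t^3w|\ge\cos(3\alpha/2)|w|$ for all $t\ge0$. The matrix $K^3$ is block diagonal, with blocks $S_i^\top A_{i+2}A_{i+1}S_i=S_i^{-1}W_iS_i$. Hence $\|(K^3+t^3I)^{-1}\|\le\sqrt\kappa/\cos(3\alpha/2)$. Since $K^3+t^3I=(K+tI)(K^2-tK+t^2I)$,
$$\|(K+tI)^{-1}\|\le\Gamma:=\frac{7\kappa^{5/2}}{\cos(3\alpha/2)}\qquad(0\le t\le2\kappa).$$

Put $\eta=1/(2\Gamma)<\kappa$, and consider the following domain in the Riemann sphere:
$$\Omega=\{\infty\}\cup\{\zeta:|\zeta|>2\kappa\}\cup\{\zeta:\mathrm{dist}(\zeta,[0,2\kappa])<\eta\}.$$
Neumann series show that $\|(K+\zeta I)^{-1}\|\le1/\eta$ on $\Omega$. The complement of $\Omega$ is a closed disc with one channel removed, so $\Omega$ is simply connected. Let $\phi$ map $\Omega$ conformally onto the unit disc, with $\phi(0)=0$. The number $|\phi(\infty)|\in(0,1)$ depends only on $\kappa$.

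The function
$$h(\zeta)=\det\big(I-(K+\zeta I)^{-1}E\big)=\frac{\det(K-E+\zeta I)}{\det(K+\zeta I)}$$
is holomorphic on $\Omega$, with $h(\infty)=1$. The inequality $|\det(I-B)|\le\exp\|B\|_1$ gives $|h|\le\exp(\|E\|_1/\eta)$. If the multiplicity in the claim is $q$, then $h$ vanishes to order $q$ at $0$. By the Schwarz lemma, $1=|h(\infty)|\le|\phi(\infty)|^q\exp(\|E\|_1/\eta)$. Taking logarithms proves the claim. ∎

**Proof of Theorem 7 for $\kappa<7+4\sqrt3$.** Delete $k$ neurons and peel, recording one rejecting layer for each discarded neuron. Split the discarded set $D$ into $D^+$ and $D^-$, where $v\in\mathcal X_i$ belongs to $D^\pm$ if layer $i\pm1$ rejected it.

Put $E_{uv}=K_{uv}$ if $v\in D^+$ and $u$ is not a member of $D^+$ discarded before $v$. Put $E_{uv}=0$ otherwise. For $v\in D^+$, column $v$ of $K-E$ is supported on earlier members of $D^+$. So the coordinate subspace of $D^+$ is invariant under $K-E$, and $K-E$ is nilpotent on it. Claim 10 and $\mathrm{rank}\,E\le|D^+|$ give
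$$|D^+|\le C_\kappa\|E\|_1\le C_\kappa\sqrt{|D^+|}\,\|E\|_F. \tag{5}$$

A nonzero entry $E_{uv}$ has $v\in D^+\cap\mathcal X_i$ and $u\in\mathcal X_{i+1}$ for some $i$. There are three cases, each of which we bound using (2).

1. The neuron $u$ was deleted. For each such $u$, the squares of these entries sum to at most $\kappa^2$.
2. The neuron $u$ was a survivor when $v$ was discarded. Layer $i+1$ rejected $v$, so for each $v\in D^+$ the squares sum to at most $\kappa^2(1-\epsilon^2)$.
3. The neuron $u$ is in $D^-$ and was discarded before $v$. Then layer $i$ rejected $u$ while $v$ was a survivor. So for each $u\in D^-$ the squares sum to at most $\kappa^2(1-\epsilon^2)$.

Thus $\|E\|_F^2\le\kappa^2(k+(1-\epsilon^2)|D|)$, and (5) gives
$$|D^+|\le C_\kappa^2\kappa^2\big(k+(1-\epsilon^2)|D|\big).$$
Reversing the cyclic order of the layers gives the same bound for $|D^-|$. If $1-\epsilon^2\le1/(4C_\kappa^2\kappa^2)$, adding the two bounds yields $|D|\le4C_\kappa^2\kappa^2k$. ∎

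### B.2 Many Nearly Orthonormal Networks

**Proof of Theorem 8(1).** Let $\Delta$ and $D$ be the deleted and discarded sets. Order $\Delta\cup D$ with $\Delta$ first and $D$ in the order of peeling, and let $Z$ have columns $z_v$ for $v\in\Delta\cup D$.

Suppose layer $j$ rejected $v\in D$ when its set of survivors was $X$. Put $r_v=z_v-P_Xz_v$, and $N_{uv}=\langle z_u,r_v\rangle$ for $u\in\mathcal X_j\setminus X$. Set all other entries of the $(\Delta\cup D)\times(\Delta\cup D)$ matrix $N$ to zero. Then $N$ is strictly upper triangular, and $\sum_uN_{uv}^2\le\kappa^2$ by (2).

Since $r_v$ is orthogonal to $z_X$, we have $\sum_uN_{uv}z_u=A_jr_v$. So for $v\in D$, column $v$ of $E=Z(I-N)$ has length
$$|z_v-A_jr_v|\le|P_Xz_v|+(\kappa-1)|r_v|\le2^{-m-1}\sqrt\kappa .$$
Because $\det(I-N)=1$,
$$\det(I+4^mZ^\top Z)=\det\big((I-N)^\top(I-N)+4^mE^\top E\big).$$

We have $\kappa\le17/16$. The diagonal entries of the matrix on the right are therefore at most $1+\kappa^2+\kappa/4<2^{3/2}$ on $D$, and at most $1+4^m\kappa\le2^{2m+1}$ on $\Delta$. By Hadamard's inequality, the determinant is at most $2^{3|D|/2+(2m+1)k}$.

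Some layer contains at least $|D|/m$ members of $D$. By interlacing, $Z^\top Z$ has at least $|D|/m$ eigenvalues that are at least 1. So the determinant is at least $4^{|D|}$. Comparing the two bounds gives $|D|\le(4m+2)k$. ∎

## C Instances That Collapse

### C.1 Two Networks

**Proof of Theorem 5(2) and 5(3).** Take an orthogonal sum $\mathbb R^n=V_1\oplus\dots\oplus V_\ell$ with $\dim V_t=n_t$, and put $V_0=V_{\ell+1}=\{0\}$. For $0\le t\le\ell$, choose an orthonormal basis of $V_t\oplus V_{t+1}$ in which every vector $p+q$, with $p\in V_t$ and $q\in V_{t+1}$, has
$$|p|^2=\frac{n_t}{n_t+n_{t+1}}.$$
Such a basis exists because every real symmetric matrix, here the projection onto $V_t$, is orthogonally similar to one with constant diagonal. Let *group $t$* consist of the corresponding vectors $\sqrt\kappa\,p+q$.

The even groups form $\mathcal X$ and the odd groups form $\mathcal Y$. Groups in the same layer are mutually orthogonal, so both layers are $\kappa$-conditioned bases of $\mathbb R^n$.

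Delete group 0. Once groups $0,\dots,t-1$ are gone, the survivors in the layer opposite to group $t$ lie in $V_{t+1}\oplus\dots\oplus V_\ell$. The squared distance of a vector of group $t$ from their span, divided by its squared length, is then at least
$$\frac{\kappa n_t}{\kappa n_t+n_{t+1}} .$$

For part 2, take $n_1=\dots=n_\ell=1$. The ratio is at least $\kappa/(1+\kappa)>\epsilon^2$, so all groups are discarded in turn. Explicitly, group 0 is $\{e_1\}$, group $n$ is $\{\sqrt\kappa\,e_n\}$, and the other groups are the pairs $(\sqrt\kappa\,e_t\pm e_{t+1})/\sqrt2$.

For part 3, take $n_t=\ell+1-t$ for $1\le t\le\ell$. The ratio is strictly greater than $\kappa/(1+\kappa)=\epsilon^2$, and group 0 has $\ell\le\sqrt{2n}$ neurons. ∎

**Proof of optimality in Theorem 6.** Take the explicit instance of part 2, omit group 0, and rescale group $n$ to squared length $(1+\kappa)/2$. All vectors now have the same length. Fix $\rho>0$ with $\rho^2<1-\gamma$, and make the replacements
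$$z_x\mapsto(\sqrt\rho\,z_x,\ \sqrt{1-\rho}\,z_x,\ 0),\qquad z_y\mapsto(\sqrt\rho\,z_y,\ 0,\ \sqrt{1-\rho}\,z_y).$$
Inner products within a layer are unchanged, and those between layers are multiplied by $\rho$. So every squared projection onto a set of opposite neurons is multiplied by $\rho^2$.

Since $\rho^2/(1+\kappa)<1-\epsilon^2$, all groups are discarded in turn, and $s(\epsilon)=0$. Meanwhile $R^2\to\rho^2$ as $n\to\infty$. Letting $\rho^2\to1-\gamma$ makes $(1-s(\epsilon))/(1-R^2)$ tend to $1/\gamma$. ∎

**Nonnegative instances (Remark 1).** Put $c=(\kappa-1)/(\kappa+1)$. Let group 0 be $\{e_1\}$, let group $n$ be $\{e_n\}$, and for $1\le t<n$ let group $t$ be
$$\{e_t,\ ce_t+\sqrt{1-c^2}\,e_{t+1}\}.$$
Assign the groups to layers by parity. Both layers span $\mathbb R^n$ and have Gram eigenvalues in $[1-c,1+c]$, so they are $\kappa$-conditioned. Once the earlier groups are gone, each vector of group $t$ is at distance at least $c$ from the surviving opposite span. So deleting group 0 collapses the instance whenever $\epsilon<c$. On the inputs $e_1,\dots,e_n$, a ReLU neuron with weight vector $z_v\ge0$ and no bias has activation vector $z_v$.

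### C.2 Three Networks at the Critical Value

Products of positive definite matrices were studied by Ballantine [1968], and rotated copies of one planar stretch are a known way to produce rotations [Abdelgalil and Georgiou, 2025]. We need a version with three factors and a controlled similarity. Let $n$ be even, and define the signed cyclic shift $\Sigma$ by $\Sigma e_t=e_{t-1}$ for $t>1$ and $\Sigma e_1=-e_n$.

**Claim 11.** *There are real symmetric $n\times n$ matrices $A_1,A_2,A_3$ with eigenvalues in $[2-\sqrt3,2+\sqrt3]$, and a real invertible matrix $L$, such that*
$$A_3A_2A_1=L\Sigma L^{-1},\qquad|Le_n|^2=O(\log n),\qquad|L^{-\top}e_1|^2=O(\log n).$$

*Proof.* Write $Q_\psi$ for the planar rotation by $\psi$, and put $Q=Q_{\pi/3}$ and $J=Q_{\pi/2}$. Given $\psi\in(0,\pi/3)$, choose $\lambda\in(1,2+\sqrt3)$ with $\lambda+1/\lambda=4\cos\psi$. Let $\Lambda=\mathrm{diag}(\lambda,1/\lambda)$ and $B_i=Q^i\Lambda Q^{-i}$. Since $Q^3=-I$,
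$$B_3B_2B_1=-F^3,\qquad F=\Lambda Q^{-1}.$$
The matrix $F$ has determinant 1 and trace $2\cos\psi$. So $F=L_\psi Q_\psi L_\psi^{-1}$ for a real $L_\psi$ with $|\det L_\psi|=1$. Using $L_\psi^\top JL_\psi=\pm J$, we get $F-(\cos\psi)I=\pm(\sin\psi)L_\psi L_\psi^\top J$. As $\|F\|<4$,
$$\|L_\psi^{-1}\|^2=\|L_\psi\|^2\le5/\sin\psi .$$

Take direct sums over $\psi_j=(2j-1)\pi/(3n)$, $1\le j\le n/2$. Let $A_i$ be the direct sum of the matrices $B_i$, and $L_0$ that of the matrices $L_{\psi_j}$. Then $A_3A_2A_1=L_0UL_0^{-1}$, where $U=\bigoplus_j(-Q_{3\psi_j})$.

The eigenvalues of $U$ are the $n$ roots of $\zeta^n=-1$, as are those of $\Sigma$. Both matrices are real orthogonal, so $U=H\Sigma H^\top$ for a real orthogonal $H$. Put $L=L_0H$.

All entries of a unit complex eigenvector of $\Sigma$ have modulus $n^{-1/2}$. Hence each vector $He_t$ has squared length $2/n$ in each planar block. Since $L^{-\top}=L_0^{-\top}H$, both $|Le_n|^2$ and $|L^{-\top}e_1|^2$ are at most
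$$\frac2n\sum_{j=1}^{n/2}\frac5{\sin\psi_j}\le15\sum_{j=1}^{n/2}\frac1{2j-1}=O(\log n).\qquad∎$$

**Proof of Theorem 7 for $\kappa\ge7+4\sqrt3$.** If $Y$ is invertible and $A$ is positive definite, the QR factorization of $A^{-1/2}Y$ gives an invertible upper triangular $T$ with $(YT)(YT)^\top=A$. With the matrices of Claim 11, choose upper triangular $T_1,T_2,T_3$ so that
$$S_3=LT_3,\qquad S_2=A_3^{-1}LT_2,\qquad S_1=A_2^{-1}A_3^{-1}LT_1$$
satisfy $S_iS_i^\top=A_i$. Let layer $i$ consist of the columns $z_{i,1},\dots,z_{i,n}$ of $S_i$. Its Gram eigenvalues lie in $[2-\sqrt3,2+\sqrt3]$, so it is $(7+4\sqrt3)$-conditioned. We keep this scaling.

Using $S_i^\top=S_i^{-1}A_i$, we find
$$S_3^\top S_2=T_3^{-1}T_2,\qquad S_2^\top S_1=T_2^{-1}T_1,\qquad S_1^\top S_3=T_1^{-1}\Sigma T_3 .$$
The first two products are upper triangular. The matrix $\Sigma+e_ne_1^\top$ is strictly upper triangular. So the third product is a strictly upper triangular matrix minus $fg^\top$, where
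$$f=T_1^{-1}e_n=S_1^{-1}A_2^{-1}A_3^{-1}Le_n,\qquad g=T_3^\top e_1=S_3^\top L^{-\top}e_1 .$$
By Claim 11, $|f|^2$ and $|g|^2$ are $O(\log n)$.

Delete every $z_{3,t}$ with $16|f|^2g_t^2\ge1-\epsilon^2$. Their number is at most $16|f|^2|g|^2/(1-\epsilon^2)=O\big(\log^2n/(1-\epsilon^2)\big)$. The other neurons can now be discarded in the order $z_{3,1},z_{2,1},z_{1,1},z_{3,2},z_{2,2},z_{1,2},\dots$, for the following reasons.

1. At the turn of $z_{3,t}$, the survivors of layer 1 are the $z_{1,s}$ with $s\ge t$, and for these $\langle z_{1,s},z_{3,t}\rangle=-f_sg_t$. All Gram eigenvalues exceed $1/4$. So the squared projection of $z_{3,t}$ onto their span is at most $4|f|^2g_t^2\le16|f|^2g_t^2|z_{3,t}|^2$. Unless $z_{3,t}$ was deleted, layer 1 rejects it.
2. At the turn of $z_{2,t}$, the survivors of layer 3 have indices $s>t$ and are orthogonal to $z_{2,t}$. Layer 3 rejects it.
3. In the same way, layer 2 rejects $z_{1,t}$.

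So the instance collapses. For fixed $\epsilon$ only $o(n)$ neurons were deleted, so no tolerance is safe. ∎

### C.3 Many Networks

The construction amplifies a small tilt through a chain of orthogonal triples in $\mathbb R^3$. Such chains are familiar from Kochen and Specker [1967]. Here we need the tilt to grow exponentially along the chain.

**Claim 12.** *Let $j\ge1$, $t_0=2^{-j}$ and $c_0=e_3$. For some $\ell\le8j+3$ there are bases $(a_h,b_h,c_h)$ of $\mathbb R^3$, $1\le h\le\ell$, with the following properties.*

1. *The first two are $(e_1,e_2,e_3\mp t_0e_1)$, and the others are orthogonal.*
2. *Each of $a_h$ and $b_h$ is orthogonal to at least one of $c_0,\dots,c_{h-1}$.*
3. *The vector $e_3$ is orthogonal to $c_\ell$.*

*Proof.* Call a plane *available* if it is $c_h^\perp$ for a vector $c_h$ already chosen. If $a\perp b$ are nonzero and each lies in an available plane, we may append the basis $(a,b,a\times b)$. This makes $\mathrm{span}(a,b)$ available.

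Use coordinates $\xi_1,\xi_2,\xi_3$. After the first two bases, the planes $\xi_3=\pm t_0\xi_1$ are available. Suppose the planes $\xi_3=\pm t\xi_1$ are available for some $0<t<1$. Put $p=(1-t^2)^{-1/2}$ and $t'=pt$. For each sign $\sigma=\pm1$, append two bases.

- The vectors $(p,\sigma,t')$ and $(-p,\sigma,t')$ are orthogonal and lie in the two given planes. They make the plane $\xi_3=\sigma t'\xi_2$ available.
- The vectors $(1,0,\sigma t)$ and $(-tt',1,\sigma t')$ are orthogonal and lie in the planes $\xi_3=\sigma t\xi_1$ and $\xi_3=\sigma t'\xi_2$. They make the plane $\xi_3=\sigma\big(t\xi_1+t'(1+t^2)\xi_2\big)$ available.

After rotating the coordinates about $e_3$, the two planes from the second step read $\xi_3=\pm t''\xi_1$, with $t''^2\ge2t^2$. So four bases at least double $t^2$, and after at most $2j$ rounds we have $t\ge1$.

Now the two vectors $(1,\sqrt{t^2-1},\pm t)$ are orthogonal and lie in available planes. Their span contains $e_3$, so one more basis completes the list. ∎

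**Proof of Theorem 8(2).** Normalize all vectors of Claim 12. One layer, the *leader*, is the standard basis of $\mathbb R^n$. For each residue $r$ modulo 3 and each $1\le h\le\ell$, define a layer $(r,h)$ as follows. It has a copy of basis $h$ on each coordinate triple $(e_s,e_{s+1},e_{s+2})$ with $s\equiv r$ and $1\le s\le n-2$, and it has the standard vectors on the remaining coordinates. This uses $1+3\ell\le24j+10$ layers. Any further layers are copies of the leader.

All Gram eigenvalues lie in $[1-t_0,1+t_0]$, and $(1+t_0)/(1-t_0)\le1+2^{2-j}$. So this is an $(m,1+2^{2-j})$-instance.

Delete $e_1$ and $e_2$ from the leader. Suppose the leader has lost exactly $e_1,\dots,e_{s+1}$, where $s\le n-2$. Work in the triple $(e_s,e_{s+1},e_{s+2})$ with the layers $(r,h)$ for $r\equiv s$. In these layers and in the leader, neurons outside the triple are orthogonal to it. The leader's only survivor in the triple is the copy of $c_0$.

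For $h=1,\dots,\ell$ in turn, discard the copies of $a_h$ and $b_h$. This is allowed for every $\epsilon<1$: by property 2, each is orthogonal to all survivors of the leader or of an earlier layer $(r,h')$. By property 3, layer $(r,\ell)$ then rejects the leader's neuron $e_{s+2}$. By induction the leader is emptied, and it then rejects every remaining neuron.

For the $(m,1)$-instance, replace the first two bases by the orthogonal bases $(e_1\pm t_0e_3,\ e_2,\ e_3\mp t_0e_1)$, again normalized. Only $a_1$ and $a_2$ change. When their turn comes, their squared distance from the span of the leader's survivors is $1/(1+t_0^2)>1-4^{-j}\ge\epsilon^2$. So the leader still rejects them, and the rest of the argument is unchanged. ∎
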